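# Counting the local minimizers of the multi-period sparse behavioral portfolio model under random linear perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract:** The multi-period sparse behavioral portfolio model applies cumulative prospect theory to the gains of $m$ periods, which the investor can arrange in any order. We ask how many local minimizers this creates. We assume inverse-S probability weighting with a square-integrable derivative and add to the objective a random linear function of the gains, of scale $\sigma$. Consider the local minimizers whose gains all exceed $\varepsilon$, and put $t=u'(\varepsilon)/\sigma$, where $u$ is the utility of gains. For Gaussian noise, the logarithm of their expected number in the worst market is $(\lambda+o(1))t$ when $t=o(m)$, and $(p_*+o(1))\,m\log(\min\{t,m^2\}/m)$ when $t/m\to\infty$. Here $p_*$ is the inflection point of the weighting function and $\lambda$ is an explicit integral. If the value function is Lipschitz and $\sigma>0$, the expected number of all local minimizers has a bound independent of the horizon and the market. For uniform noise and fixed $t$, we obtain instead a sharp stretched-exponential law, provided the weighting function has power-type curvature at zero.

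**Keywords:** multi-period portfolio optimization; cumulative prospect theory; local minimizers; smoothed analysis; fused LASSO

**Mathematics Subject Classification:** 91G10, 90C26, 60D05

## 1. Introduction

Behavioral portfolio models are nonconvex and are usually solved by local methods, so it matters how many local solutions they have. Wang et al. [1] recently combined the fused LASSO model of Corsaro et al. [2] with cumulative prospect theory (CPT) [3]. Their multi-period sparse behavioral portfolio (MSBP) model ranks the expected gains of different *periods*. In a single-period model with $n$ assets and $m$ scenarios, only $m^{O(n)}$ rankings can occur. In the MSBP model each period has its own portfolio, and two assets already make all $m!$ rankings feasible. How many of them support a local minimizer, and how many survive a perturbation of the objective?

Earlier work describes local solutions of related problems. Cui et al. [4] developed an alternating direction method for CPT, using the fact that each scalar pooled subproblem has at most two local minimizers. Luxenberg et al. [5] obtained local methods from a convex–concave structure, after making the decision weights monotone. Gagneux et al. [6] characterized the local minimizers of proximal problems with sorted nonconvex penalties. Galluccio et al. [7] used spin-glass methods to find exponentially many solutions of a mean-variance problem with a nonlinear constraint. For rank-dependent portfolio objectives, we know of no count beyond the elementary bound of one loss-free local minimizer per ranking.

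We follow the smoothed-analysis approach of Spielman and Teng [8] and Beier and Vöcking [9]: the market is arbitrary, and a linear term in the objective is random. Our counting inequality starts from the standard optimality condition for polyhedral difference-of-convex programs [10]. It leads to the Shtarkov integral [11], whose relation to the Wills functional is studied by Mourtada [12]. We estimate this integral by an inequality of McMullen [13] and Vitale [14].

Our contributions, all under Assumption 2.1 below, are as follows.

(i) For Gaussian noise, we determine the worst-case expected number of local minimizers with all gains above $\varepsilon$, up to a constant factor in the exponent. We find the leading constant when $t=o(m)$ and when $t/m\to\infty$. Without noise, the worst-case number is $m^{(p_*+o(1))m}$.

(ii) For Gaussian noise and Lipschitz value functions, we bound the expected number of all local minimizers, including those with losses. The bound does not depend on the horizon, the number of assets, the covariances or the penalties.

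(iii) For uniform noise, fixed $t$, and weighting with the curvature of $p^\gamma$ near zero, the logarithm of the count in (i) grows like $m^{(1-\gamma)/(2-\gamma)}$. We find the exact constant.

Section 2 decomposes the CPT functional, and Section 3 states the model. Section 4 proves the upper bounds, and Section 5 proves the matching lower bounds. Section 6 treats uniform noise, and Section 7 concludes.

## 2. Cumulative prospect theory

For $x\in\mathbb R^m$, write $x_{(1)}\ge\dots\ge x_{(m)}$ for its ordered entries. Let $z^\pm=\max\{\pm z,0\}$. The CPT value of $y\in\mathbb R^m$ is

$$
V(y)=\sum_{i=1}^m c_i^+\,u\big(y_{(i)}^+\big)-\sum_{i=1}^m c_i^-\,\ell\big((-y)_{(i)}^+\big),\qquad c_i^\pm=\omega_\pm\Big(\frac im\Big)-\omega_\pm\Big(\frac{i-1}m\Big).
$$

**Assumption 2.1.** *The functions $u,\ell:[0,\infty)\to[0,\infty)$ are continuous, concave and strictly increasing, and they vanish at $0$. Each $\omega\in\{\omega_+,\omega_-\}$ is an increasing homeomorphism of $[0,1]$, is $C^2$ on $(0,1)$, and satisfies $\int_0^1(\omega')^2<\infty$. Each has an inflection point $p_*\in(0,1)$, with $\omega''<0$ on $(0,p_*)$ and $\omega''>0$ on $(p_*,1)$.*

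The standard example, used in [1], is $u(z)=z^{0.88}$, $\ell(z)=2.25z^{0.88}$ and $\omega(p)=p^\gamma(p^\gamma+(1-p)^\gamma)^{-1/\gamma}$. The exponent $\gamma$ is $0.61$ for gains and $0.69$ for losses. Square integrability holds because both exceed $1/2$.

Derivatives of $u$ and $\ell$ are right derivatives. The following definitions apply to either weighting function. Outside this section, symbols without a sign refer to $\omega_+$. Put

$$
A(p)=\int_0^{\min\{p,p_*\}}\big(\omega'(s)-\omega'(p_*)\big)\,ds,\qquad B=\omega-A .
$$

Both functions are nondecreasing, $A$ is concave, and $B$ is convex. Let $a_i$ and $b_i$ be their increments over $[(i-1)/m,i/m]$. Then

$$
c_i=a_i+b_i,\qquad a_1\ge\dots\ge a_m\ge0,\qquad 0\le b_1\le\dots\le b_m,
$$

and $a_i=0$ for $i>q:=\lceil p_*m\rceil$. Let $\mathcal K$ be the set of distinct permutations of $a$, and define

$$
M(x)=\sum_i a_ix_{(i)}=\max_{k\in\mathcal K}\langle k,x\rangle,\qquad \rho(x)=\sum_i a_ix_{(i)}^++\sum_i b_ix_{(i)}^- .
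$$

With $\Phi$ the standard normal distribution function, set

$$
\lambda=\int_0^1A'(p)\,\Phi^{-1}(1-p)\,dp,\qquad \nu=\int_0^1\omega'(p)\,|\Phi^{-1}(p)|\,dp .
$$

Both are finite by the Cauchy–Schwarz inequality. Also $\lambda>0$, since its two factors are nonconstant and nonincreasing and the second has mean zero.

**Lemma 1.** *Let $f:\mathbb R\to\mathbb R$ be concave with slopes in $[0,\Lambda]$. Then $\rho$ and*

$$
C_f(x)=\sum_i a_i\big(\Lambda x_{(i)}-f(x_{(i)})\big)-\sum_i b_if(x_{(i)})
$$

*are convex, and*

$$
\sum_i c_if(x_{(i)})=\Lambda M(x)-C_f(x). \tag{2.1}
$$

*If also $f(z)=\Lambda z$ for $z\le0$, then*

$$
0\le\sum_i c_if\big(x_{(i)}^+\big)=\Lambda\rho(x)-C_f(x). \tag{2.2}
$$

*Proof.* If $\psi$ is convex and nondecreasing, the rearrangement inequality gives $\sum_i a_i\psi(x_{(i)})=\max_\pi\sum_j a_{\pi(j)}\psi(x_j)$, which is convex. The same holds with $b$ in place of $a$ when $\psi$ is convex and nonincreasing. This covers the four sums in $\rho$ and $C_f$. Identity (2.1) follows from $c=a+b$. For (2.2), use $z^+-z=z^-$ and $f(z^+)=f(z)+\Lambda z^-$. □

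**Lemma 2.** *Let $Z$ be standard Gaussian in $\mathbb R^m$. Then $\mathbb EM(Z)\le\lambda$ and $\mathbb E\rho(Z)\le\nu$. As $m\to\infty$, we have $\mathbb EM(Z)\to\lambda$ and $\operatorname{Var}M(Z)\le\|a\|^2=O(1/m)$.*

*Proof.* Let $P_s=\#\{j:Z_j>s\}/m$. Then

$$
M(Z)=\int_{\mathbb R}\big(A(P_s)-A(1)\mathbf 1_{s<0}\big)ds,\qquad
\rho(Z)=\int_0^\infty A(P_s)\,ds+\int_{-\infty}^0\big(B(1)-B(P_s)\big)ds .
$$

By Jensen's inequality, replacing $P_s$ with its mean $1-\Phi(s)$ bounds both expectations from above. By Fubini's theorem, the first bound equals $\lambda$. The second equals $\int_0^{1/2}A'|\Phi^{-1}|+\int_{1/2}^1B'|\Phi^{-1}|\le\nu$.

The expected integrand for $M$ converges pointwise by the law of large numbers. It lies in $[0,A(1-\Phi(s))]$ for $s>0$ and in $[-A(1)\Phi(s),0]$ for $s<0$. Dominated convergence gives the limit.

Finally, $M$ is $\|a\|$-Lipschitz, so the Gaussian Poincaré inequality bounds its variance. The Cauchy–Schwarz inequality gives $\|a\|^2\le m^{-1}\int_0^1(A')^2$. □

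## 3. The perturbed multi-period sparse behavioral portfolio model

Let $w_j\in\mathbb R^n$ be the holdings in period $j$ and $r_j$ the expected returns. The gain of period $j$ is $(Gw)_j=r_j^\top w_j$. Put

$$
Q(w)=\sum_{j=1}^m\Big(\tfrac12w_j^\top H_jw_j+\tau_1\|w_j\|_1\Big)+\tau_2\sum_{j=1}^{m-1}\|w_{j+1}-w_j\|_1 .
$$

We study the problem

$$
\begin{aligned}
\min_w\quad&Q(w)-V(Gw)-\sigma\langle Z,Gw\rangle\\
\text{s.t.}\quad&\mathbf 1^\top w_1=\xi_{\rm init},\qquad(\mathbf 1+r_m)^\top w_m=\xi_{\rm term},\\
&\mathbf 1^\top w_j=(\mathbf 1+r_{j-1})^\top w_{j-1},\quad j=2,\dots,m .
\end{aligned}\tag{3.1}
$$

For $\sigma=0$ this is the MSBP model of [1]. The last term of the objective gives each period's gain a random marginal value. The vector $Z\in\mathbb R^m$ is standard Gaussian unless stated otherwise.

A *market* is a choice of $n$, the $r_j$, positive definite $H_j$, penalties $\tau_1,\tau_2>0$, and wealth levels for which (3.1) is feasible. It is chosen before $Z$ is drawn. For $\varepsilon\ge0$, let $N_\varepsilon^+$ be the number of local minimizers of (3.1) whose gains all exceed $\varepsilon$. Define

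$$
S_m=\sup_{\text{markets}}\mathbb EN_\varepsilon^+,\qquad t=\frac{u'(\varepsilon)}{\sigma}\in(0,\infty].
$$

The next lemma removes the holdings from the problem.

**Lemma 3.** *Let $g(y)=\min\{Q(w):w\text{ feasible},\ Gw=y\}$. Then $g$ is proper, closed and strictly convex on its domain. The map $w\mapsto Gw$ is a bijection from the local minimizers of (3.1) to those of $g-V-\sigma\langle Z,\cdot\rangle$.*

*Proof.* Since $Q$ is strongly convex, the minimum is attained at a unique $w(y)$, and $g$ is strictly convex. Its domain is an affine subspace, on which $g$ is continuous. Hence $w(\cdot)$ is locally bounded, and by uniqueness it is continuous.

A local minimizer $w$ of (3.1) minimizes the convex function $Q$ among feasible plans with the same gains, so $w=w(Gw)$. Local minimality passes in both directions by the continuity of $w(\cdot)$ and $G$. □

## 4. Upper bounds

### 4.1. Preliminaries

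For $F:\mathbb R^m\to\mathbb R\cup\{\infty\}$, let $N(F)$ be the number of local minimizers at which $F$ is finite. We use the fact that the subdifferential of a proper convex function has at most one element outside a null set [15, Theorem 25.5].

**Lemma 4.** *Let $F$ be proper and lower semicontinuous.*

*(a) For almost every $s$, all local minimizers of $F-\langle s,\cdot\rangle$ are strict. Their number in a given open set is a Lebesgue measurable function of $s$.*

*(b) Let continuous functions $e_l$ tend to zero locally uniformly. Then every neighborhood of a strict local minimizer of $F$ contains a local minimizer of $F+e_l$ for all large $l$.*

*Proof.* (a) Let $\mathcal B$ be a closed ball with rational center and radius that meets $\operatorname{dom}F$. Every minimizer of $F-\langle s,\cdot\rangle$ on $\mathcal B$ is a subgradient at $s$ of the finite convex function $s\mapsto\max_{\mathcal B}(\langle s,\cdot\rangle-F)$. For almost every $s$, this minimizer is therefore unique for all such balls, and it is measurable in $s$. The local minimizers are exactly those of these points that lie in the interior of their ball.

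(b) Take a small closed ball centered at the strict minimizer. The minimum of $F$ on the boundary exceeds its value at the center. For large $l$ the same holds for $F+e_l$, whose minimum on the ball is then attained in the interior. □

We also use the following inequality [13, 14]. For a finite set $K\subset\mathbb R^m$ and the standard Gaussian density $\varphi_m$,

$$
\int\max_{k\in K}\varphi_m(v-k)\,dv=\mathbb E\exp\max_{k\in K}\Big(\langle k,Z\rangle-\tfrac12\|k\|^2\Big)\le\exp\Big(\mathbb E\max_{k\in K}\langle k,Z\rangle\Big). \tag{4.1}
$$

### 4.2. A counting inequality

The bounds in the next lemma do not involve $g$. This is why our results hold uniformly over markets.

**Lemma 5.** *Let $g$ be any proper closed convex function on $\mathbb R^m$.*

*(a) If $Z$ has a density $\phi$ and $h=\max_i(\langle k_i,\cdot\rangle+\beta_i)$ is a finite maximum, then*

$$
\mathbb EN\big(g-h-\langle Z,\cdot\rangle\big)\le\int\max_i\phi(v-k_i)\,dv .
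$$

*(b) Let $Z$ be standard Gaussian. If $h:\mathbb R^m\to\mathbb R$ is convex and $h\le\bar\rho$, where $\bar\rho$ is continuous and positively homogeneous, then*

$$
\mathbb EN\big(g-h-\langle Z,\cdot\rangle\big)\le\exp\big(\mathbb E\bar\rho(Z)\big).
$$

*Proof.* (a) Let $i(y)$ be the least index attaining the maximum in $h(y)$, and let $g^*$ be the conjugate of $g$. Let $D_i$ be the set of $v$ for which $\partial g^*(v)$ is a single point $y$ with $i(y)=i$. These sets are measurable and pairwise disjoint.

Let $y$ be a local minimizer and $i=i(y)$. Replacing $h$ by its $i$th affine piece gives a convex majorant of the objective that touches it at $y$. Thus $y$ minimizes this majorant locally, hence globally, and $y\in\partial g^*(Z+k_i)$. Almost surely each of these subdifferentials has at most one element. Therefore $N\le\sum_i\mathbf 1_{D_i}(Z+k_i)$, and

$$
\mathbb EN\le\sum_i\int_{D_i}\phi(v-k_i)\,dv\le\int\max_i\phi(v-k_i)\,dv .
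$$

(b) Choose a supporting affine function of $h$ at each point of a dense sequence, and let $h_l$ be the maximum of the first $l$ of them. Then $h_l\to h$ locally uniformly. Each slope $k$ satisfies $\langle k,\cdot\rangle\le\bar\rho$, as one sees by going to infinity along rays. Part (a) and (4.1) give the claimed bound for $h_l$. By Lemma 4, the count for $h$ is almost surely at most the lower limit of the counts for $h_l$. Fatou's lemma completes the proof. □

### 4.3. Application to the portfolio model

**Theorem 1.** *Under Assumption 2.1, every market satisfies $N_\varepsilon^+\le m^q$ for all $\sigma$ and $Z$. For Gaussian $Z$ and $t<\infty$,*

$$
\mathbb EN_\varepsilon^+\le e^{\lambda t},\qquad\text{and}\qquad \mathbb EN_\varepsilon^+\le(2e)^m(2t/m)^q\quad\text{if }t\ge m .
$$

*Proof.* On the open positive orthant,

$$
V(y)=\max_{k\in\mathcal K}V_k(y),\qquad V_k(y)=\sum_jk_ju(y_j)+\sum_ib_iu(y_{(i)}).
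$$

Each $V_k$ is concave, as in Lemma 1. A local minimizer in this orthant is the unique minimizer there of some strictly convex function $g-V_k-\sigma\langle Z,\cdot\rangle$. Hence $N_\varepsilon^+\le|\mathcal K|\le m^q$.

Now let $f$ equal $u$ on $[\varepsilon,\infty)$, continued to the left with slope $\Lambda=u'(\varepsilon)$. By (2.1), each point counted by $N_\varepsilon^+$ gives a local minimizer of $(g+C_f)/\sigma-tM-\langle Z,\cdot\rangle$. For any noise density $\phi$, Lemma 5(a) yields

$$
\mathbb EN_\varepsilon^+\le\int\max_{k\in\mathcal K}\phi(v-tk)\,dv. \tag{4.2}
$$

In the Gaussian case, (4.1) and Lemma 2 bound this by $e^{\lambda t}$.

For $t\ge m$, put $\theta=m/t$. Each $k\in\mathcal K$ has $\|k\|_1\le1$ and is supported in a set $I$ of size $q$. Since $\varphi_1(z)\le e^{-\theta|z|}$,

$$
\varphi_m(v-tk)\le e^{m}\prod_{j\in I}e^{-\theta|v_j|}\prod_{j\notin I}\varphi_1(v_j).
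$$

The right side depends on $k$ only through $I$ and has integral $e^m(2/\theta)^q$. Summing over the at most $2^m$ sets $I$ proves the last bound. □

When losses occur, the objective need not be convex even for a fixed ranking. Lemma 5(b) covers this case too.

**Theorem 2.** *Suppose that Assumption 2.1 holds, $\sigma>0$, and $Z$ is Gaussian. For $\varepsilon>0$, in every market, the expected number of local minimizers of (3.1) with $\min_j|(Gw)_j|>\varepsilon$ is at most*

$$
\exp\Big(\frac{\nu_+\Lambda_++\nu_-\Lambda_-}{\sigma}\Big),\qquad\Lambda_+=\frac{u(\varepsilon)}\varepsilon,\quad\Lambda_-=\frac{\ell(\varepsilon)}\varepsilon. \tag{4.3}
$$

*If $u'(0)$ and $\ell'(0)$ are finite, the same bound with $\Lambda_+=u'(0)$ and $\Lambda_-=\ell'(0)$ holds for the expected number of all local minimizers.*

*Proof.* In the second case take $\varepsilon=0$. Let $f_+=u$ and $f_-=\ell$ on $[\varepsilon,\infty)$, and let $f_\pm(z)=\Lambda_\pm z$ for $z\le\varepsilon$. Let $C_\pm$ be the convex functions that Lemma 1 associates with $(f_\pm,\omega_\pm)$. By (2.2),

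$$
V(y)=h(y)-\big[C_+(y)+\Lambda_-\rho_-(-y)\big],\qquad h(y)=\Lambda_+\rho_+(y)+C_-(-y).
$$

This holds on the open set $\{\min_j|y_j|>\varepsilon\}$ in the first case and everywhere in the second. The bracket is convex, so we add it to $g$. The function $h$ is convex, and (2.2) gives $h(y)\le\Lambda_+\rho_+(y)+\Lambda_-\rho_-(-y)$. Divide the objective by $\sigma$ and apply Lemmas 5(b) and 2. □

**Remark 1.** For the parameters of [1], the bound (4.3) is $\exp((\nu_++2.25\nu_-)\varepsilon^{-0.12}/\sigma)$. For fixed $\sigma$, this is subexponential in $m$ even when $\varepsilon=m^{-8}$.

**Remark 2.** Theorems 1 and 2 also cover a linear term $\langle\zeta,w\rangle$ with independent $N(0,s^2)$ coefficients on all holdings. Take $\sigma=s/\max_j\|r_j\|$. Since $s^2I\succeq\sigma^2G^\top G$, the vector $\zeta$ is distributed as $-\sigma G^\top Z$ plus an independent Gaussian vector. Condition on the latter and absorb it into $Q$.

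## 5. Sharpness analysis

We first show that two-asset markets can approximate a simple model function.

**Lemma 6.** *Let $t<\infty$, let $Z$ have a density, and let $o\in\mathbb R^m$. Then $S_m\ge\mathbb EN(\Psi_o)$, where*

$$
\Psi_o(x)=\tfrac12\|x\|^2-\langle o+Z,x\rangle-t\sum_ic_ix_{(i)} .
$$

*Proof.* For small $\delta>0$, put $y_0=\varepsilon+\sqrt\delta$ and take

$$
r_j=(0,1)^\top,\qquad H_j=\operatorname{diag}\Big(\delta^2,\ \frac\sigma\delta-\frac{\sigma o_j}{y_0}\Big),\qquad\tau_1=\tau_2=\delta^2,
$$

with $\xi_{\rm init}=1$ and $\xi_{\rm term}=1+my_0$. The $H_j$ are positive definite for small $\delta$. Feasible plans correspond bijectively to gain vectors $y=y_0\mathbf 1+\delta x$ with $\sum_jx_j=0$.

Let $x$ range over a bounded set and let $\delta\to0$. Eventually all gains exceed $\varepsilon$, and uniformly in $x$,

$$
Q=\text{const}+\sigma\delta\big(\tfrac12\|x\|^2-\langle o,x\rangle\big)+O(\delta^{3/2}),\qquad
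\frac{V(y)-u(y_0)}\delta\to u'(\varepsilon)\sum_ic_ix_{(i)} .
$$

After subtracting a constant and dividing by $\sigma\delta$, the objective thus converges locally uniformly to $\Psi_o$ on the hyperplane $\sum_jx_j=0$.

For $x$ in this hyperplane, $\Psi_o(x+s\mathbf 1)-\Psi_o(x)$ is a strictly convex quadratic in $s$ alone. So the strict local minimizers on the hyperplane correspond bijectively to those on $\mathbb R^m$. The claim follows from Lemma 4 and Fatou's lemma. □

The convex part of the weighting function favors ties, which can destroy local minimizers. We now identify a set on which this does not happen. The function $D(p)=B(p)-\omega'(p_*)p$ is nondecreasing and vanishes on $[0,p_*]$. Since $\omega$ is bounded and is $C^2$ near $p_*$, there is a constant $C>0$ with $D(p)\le C(p-p_*)^2$.

Let $m$ be so large that $2\le q<m$. Let $\mathcal E$ be the set of vectors $v$ with distinct entries such that

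$$
v_{(i)}-v_{(i+j)}\ge\frac{5Ctj}{m^2}\qquad\text{for }i\in\{q-1,q\},\ 1\le j\le m-i. \tag{5.1}
$$

Let $k(v)\in\mathcal K$ place $a_i$ at the $i$th largest coordinate of $v$.

**Lemma 7.** *If $t<\infty$ and $Z$ has density $\phi$, then*

$$
S_m\ge\int_{\mathcal E}\phi\big(v-tk(v)\big)\,dv .
$$

*Proof.* Fix $v\in\mathcal E$. Let $x(v)$ minimize the strongly convex function $\frac12\|x\|^2-\langle v,x\rangle-t\sum_ib_ix_{(i)}$. By rearrangement, $x(v)$ is ordered like $v$. Its sorted entries form the projection of $z_i=v_{(i)}+tb_i$ onto the cone of nonincreasing vectors.

We have $b_1=\dots=b_{q-1}$ and $b_q-b_{q-1}\le C/m^2$. Moreover,

$$
\frac1j\sum_{i=q+1}^{q+j}b_i-b_q\le\frac1jD\Big(\frac{q+j}m\Big)\le\frac{2C(j+1)}{m^2}.
$$

Together with (5.1), these estimates give

$$
z_1>\dots>z_q>\max_{j\ge1}\frac1j\sum_{i=q+1}^{q+j}z_i .
$$

The last expression is the first entry of the nonincreasing projection of $(z_{q+1},\dots,z_m)$. The full projection therefore keeps $z_1,\dots,z_q$, and its first $q+1$ entries are distinct. It follows that $M=\langle k(v),\cdot\rangle$ near $x(v)$. Hence $x(v)$ is a strict local minimizer of $\Psi_0$ when $Z=v-tk(v)$.

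For fixed $Z$, each $k\in\mathcal K$ with $Z+tk\in\mathcal E$ and $k(Z+tk)=k$ thus gives a local minimizer at which $\nabla M=k$. Different $k$ give different points. Take expectations, sum over $k$, and apply Lemma 6. □

To estimate the size of $\mathcal E$, let $U_1<\dots<U_d$ be the order statistics of $d$ independent uniform variables on $[0,1]$. The difference $U_{i+j}-U_i$ has the law of $U_j$. For fixed $i$ and $0<\eta\le1/(2e)$, a union bound gives

$$
\mathbb P\Big(U_{i+j}-U_i<\frac{\eta j}d\text{ for some }j\ge1\Big)\le\sum_{j\ge1}\binom dj\Big(\frac{\eta j}d\Big)^j\le\sum_{j\ge1}(e\eta)^j\le2e\eta. \tag{5.2}
$$

**Theorem 3.** *Fix functions satisfying Assumption 2.1, let $Z$ be Gaussian, and let $m\to\infty$. The parameters $\sigma$ and $\varepsilon$ may depend on $m$.*

*(a) If $t=o(m)$, then $\log S_m=(\lambda+o(1))\,t$.*

*(b) If $t=\Theta(m)$, then $\log S_m=\Theta(m)$.*

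*(c) If $t/m\to\infty$, with $t=\infty$ allowed, then*

$$
\log S_m=(p_*+o(1))\,m\log\frac{\min\{t,m^2\}}m .
$$

*Proof.* Theorem 1 gives all three upper bounds.

(a) Since $\Phi$ is 1-Lipschitz, (5.2) with $\eta=5Ct/m$ shows that $P:=\mathbb P(Z\in\mathcal E)=1-O(t/m)$. We also have

$$
\varphi_m(v-tk(v))=\varphi_m(v)\exp\big(tM(v)-t^2\|a\|^2/2\big).
$$

Lemma 7 and Jensen's inequality give

$$
\log S_m\ge\log P-\tfrac12t^2\|a\|^2+t\,\mathbb E[M(Z)\mid Z\in\mathcal E].
$$

The first two terms are $o(t)$ by the estimate on $P$ and Lemma 2. The conditional mean differs from $\mathbb EM(Z)$ by at most $(\operatorname{Var}M(Z)/P)^{1/2}$, so it tends to $\lambda$.

(b), (c) Assume first that $t<\infty$. Fix $0<\eta<p_*/2$ and let $I=\{i:\eta m<i\le(p_*-\eta)m\}$. There is $\kappa>0$, independent of $m$, such that for large $m$

$$
c_i-c_{i+1}\ge\kappa/m^2\qquad\text{whenever }i,i+1\in I .
$$

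Put $J=\lceil m^2/(\kappa t)\rceil$ and divide $\mathbb R$ into the cells $[l/J,(l+1)/J)$. Let $n_l$ be the number of $j\in I$ with $Z_j$ in cell $l$. Fix $i_0\in I$, and take $o_j=0$ for $j\in I$ and $o_j=R(i_0-j)$ otherwise.

There are $\prod_ln_l!$ permutations $\pi$ that fix each index outside $I$ and list $I$ cell by cell, starting from the highest cell. For each of them, set

$$
x_{\pi(i)}=o_{\pi(i)}+Z_{\pi(i)}+tc_i .
$$

These numbers decrease strictly on $I$, because $t\kappa/m^2\ge1/J$. For large $R$ they decrease strictly over all $i$. Near $x$, the function $\Psi_o$ is then a strongly convex quadratic with zero gradient at $x$, so $x$ is a strict local minimizer. Letting $R\to\infty$ and using Lemma 6 and Fatou's lemma, we obtain

$$
S_m\ge\mathbb E\prod_ln_l!. \tag{5.3}
$$

If $t=\Theta(m)$, then $J=\Theta(m)$. Each of the $J$ cells in $[0,1)$ has $n_l\ge2$ with probability bounded away from zero. Jensen's inequality applied to (5.3) proves (b).

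For (c), all $Z_j$ with $j\in I$ lie in $[0,1)$ with probability at least $3^{-m}$. On this event, the multinomial theorem gives $\prod_ln_l!\ge|I|!/J^{|I|}$. Hence

$$
\log S_m\ge|I|\log\frac{\min\{t,m^2\}}m-O_\eta(m).
$$

Let $m\to\infty$ and then $\eta\to0$.

It remains to treat $t=\infty$. If $\sigma>0$, then $\varepsilon=0$ and $u'(0)=\infty$. Choose $\varepsilon'>0$ with $u'(\varepsilon')/\sigma\ge m^2$ and use $N_0^+\ge N_{\varepsilon'}^+$.

If $\sigma=0$, repeat the construction of Lemma 6 at some $\varepsilon'>\varepsilon$, with $u'(\varepsilon')$ in place of $\sigma$ in the variances and the scaling. The limit is $\Psi_o$ with $t=1$ and $Z=0$. For large $R$ it has at least $|I|!$ strict local minimizers, and these persist by Lemma 4(b). □

**Remark 3.** For fixed $\sigma>0$ and $\varepsilon=0$, the sequence $S_m$ is bounded if and only if $u'(0)<\infty$. Otherwise $S_m=m^{(p_*+o(1))m}$, as it is without noise. Thus the threshold $\varepsilon$ in Theorem 2 cannot be dropped for the power utility of [1].

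## 6. Extension to bounded noise

A bound independent of the horizon does not hold for every noise law. The largest of $m$ uniform variables are only about $1/m$ apart, and they occupy the ranks where the weights $a_i$ vary fastest.

We use two classical facts. For uniform order statistics and $0<\beta<1$, Daniels [16] proved that

$$
\mathbb P(U_j\ge\beta j/d\text{ for all }1\le j\le d)=1-\beta. \tag{6.1}
$$

Also, the polytope $\{0\le x_1\le\dots\le x_J:\ x_j\le j\text{ for all }j\}$ has volume $(J+1)^{J-1}/J!$; see [17].

**Theorem 4.** *Suppose that Assumption 2.1 holds and that $\omega_+''(p)\sim-\gamma(1-\gamma)p^{\gamma-2}$ as $p\downarrow0$, where $1/2<\gamma<1$. Let $Z$ be uniform on $[0,1]^m$, and fix $t\in(0,\infty)$. Then, as $m\to\infty$,*

$$
\log S_m\sim\frac{(2-\gamma)^2}{1-\gamma}\,L,\qquad L=\big(\gamma(1-\gamma)\,t\,m^{1-\gamma}\big)^{1/(2-\gamma)} .
$$

*Proof.* Note that $\log m=o(L)$ and $L=o(m)$. Put $T_i=1+ta_i$ and $e_i=T_i-T_{i+1}$. The hypothesis gives $A'(p)\sim\gamma p^{\gamma-1}$ and $A(p)\sim p^\gamma$. Consequently,

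$$
me_i\sim\Big(\frac Li\Big)^{2-\gamma},\qquad mta_i\sim\frac L{1-\gamma}\Big(\frac Li\Big)^{1-\gamma}\qquad\text{as }i\to\infty,\ i/m\to0. \tag{6.2}
$$

For bounded $i$, the first relation holds up to constant factors. When $i/m$ is bounded away from zero, $me_i=O(1/m)$.

*Upper bound.* By (4.2), $S_m$ is at most $m!$ times the volume of

$$
\{v_1\ge\dots\ge v_m\ge0:\ v_i\le T_i\text{ for all }i\}.
$$

Use the coordinates $s_i=v_i-v_{i+1}\ge0$, with $v_{m+1}=0$. The numbers $\theta_i=m\min\{1,(i/L)^{2-\gamma}\}$ are nondecreasing. Summation by parts and $T_m=1$ give

$$
\sum_i\theta_is_i\le W:=m+\sum_{i<m}\theta_ie_i .
$$

Integrating $\exp(W-\sum_i\theta_is_i)$ over $s\ge0$ shows that the volume is at most $e^W/\prod_i\theta_i$. Therefore

$$
\log S_m\le\log\frac{m!\,e^m}{m^m}+(2-\gamma)\sum_{i\le L}\log\frac Li+\sum_{i\le L}\theta_ie_i+mt\,a_{\lfloor L\rfloor+1}.
$$

By Stirling's formula and (6.2), the right side is

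$$
\Big((2-\gamma)+1+\frac1{1-\gamma}+o(1)\Big)L=\Big(\frac{(2-\gamma)^2}{1-\gamma}+o(1)\Big)L .
$$

*Lower bound.* By Lemma 7, $S_m$ is at least the volume of

$$
\{v\in\mathcal E:\ ta_i\le v_{(i)}\le T_i\text{ for all }i\}. \tag{6.3}
$$

Fix $\eta\in(0,1)$ and an integer $J$ with $(J+1)^{J-1}/J!\ge e^{(1-\eta)J}$. Let $d\sim(1+\eta)L$ be a multiple of $J$, and put $T=T_{d+1}$. We consider the vectors in (6.3) with exactly $d$ entries above $T$.

Draw the other $m-d$ entries independently and uniformly from $[0,T]$. By (6.2) and the estimates following it, there is a fixed $\beta<1$ such that $me_i\le\beta$ for all $i>d$, once $m$ is large. By (6.1), the conditions $v_{(i)}\le T_i$ for $i>d$ hold with probability at least $1-\beta$. Condition (5.1) fails with probability $O(1/m)$, by (5.2). The conditions $v_{(i)}\ge ta_i$ hold with probability tending to one, since $a_i=0$ for $i>q$, $ta_1\to0$, and $v_{(q)}\to1-p_*$ in probability. The lower entries thus contribute volume at least $(1-\beta-o(1))T^{m-d}$.

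For the ordered upper entries, use the spacings $s_i=v_i-v_{i+1}\ge0$, with $v_{d+1}$ replaced by $T$. The constraints become

$$
\sum_{l=i}^ds_l\le\sum_{l=i}^de_l,\qquad i=1,\dots,d .
$$

Split $\{1,\dots,d\}$ into consecutive blocks $I$ of length $J$, and let $e_I=\min_{i\in I}e_i$. The constraints hold if, in every block and for every $j\le J$, the last $j$ spacings sum to at most $je_I$. Block $I$ then contributes volume $e_I^J(J+1)^{J-1}/J!$.

There are $m!/(m-d)!=m^de^{-o(L)}$ ways to position the upper entries. Altogether,

$$
\log S_m\ge J\sum_I\log(me_I)+(1-\eta)d+(m-d)\log T-o(L).
$$

By (6.2), the right side divided by $L$ tends to

$$
(2-\gamma)(1+\eta)\big(1-\log(1+\eta)\big)+(1-\eta^2)+\frac{(1+\eta)^{\gamma-1}}{1-\gamma}.
$$

Letting $\eta\to0$ matches the upper bound. □

**Remark 4.** The Tversky–Kahneman weighting function has the curvature required in Theorem 4. For $\gamma=0.61$, the theorem gives $\log S_m=\Theta(m^{39/139})$.

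## 7. Conclusion

Ranking periods rather than scenarios can give the MSBP model $m^{(p_*+o(1))m}$ loss-free local minimizers, already with two assets. Under Assumption 2.1, a Gaussian linear perturbation of fixed scale reduces the expected count to a constant, provided marginal utility is bounded on the gains considered. For weighting of power type, a uniform perturbation of fixed scale leaves a stretched-exponential count.

These results have three limits. The noise enters the objective and not the returns, which also appear in the self-financing constraints. The lower bounds use markets that depend on the horizon and have small penalties, and for minimizers with losses we have not determined the best constant. Finally, a bound on the number of local minimizers does not by itself give an algorithm for finding the best one. Whether the perturbed model can be solved globally in expected polynomial time remains open.
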